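\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,times}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem*{assumption}{Assumption A}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cov}{\operatorname{Cov}}
\newcommand{\AGM}{\operatorname{AGM}}

\title{Margin-closed Markov models are dense among stationary time series with given regular Markov margins}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A multivariate Markov model of order $k$ is closed under margins if its sub-processes are also Markov of order $k$. For Gaussian vector autoregressions this is a strong restriction. It is shown that the restriction essentially disappears when the joint law need not be Gaussian. Take any finite number of stationary Markov margins of order $k$ whose transition densities are positive, continuous and equicontinuous in $L^1$ under translation; Gaussian VAR($k$) margins are an example. Then every stationary process with these margins is a weak limit of models with exactly the same margins, in which every group of margins is Markov of the same order $k$ with a positive continuous transition density. Any finite list of cross-moments in the interior of its feasible region can be matched exactly. With such margins fixed, no test of closure has power above its size against an alternative with a density. For two different Gaussian AR(1) margins, the contemporaneous correlations attainable at order one form the open interval with endpoints $\pm\rho_0/\AGM(1,\rho_0)$, where $\rho_0$ is the bound for margin-closed Gaussian VAR(1) models and $\AGM$ is the arithmetic-geometric mean.
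\end{abstract}

\section{Introduction}
\label{sec:intro}

A convenient way to build a multivariate time series model is to choose a Markov model for each component and then to add dependence between the components. \citet{ZJN22} call the result closed under margins if the joint process and its sub-processes have a common Markov order $k$. For Gaussian vector autoregressive (VAR) models they give two sufficient conditions for closure, which say that the other components do not help to predict a given one forwards in time (Condition 1) or backwards in time (Condition 2). Under these conditions, only one of the $2k+1$ cross-covariance matrices between two components at lags $-k,\dots,k$ is free. Its range can also be small: for AR(1) margins with coefficients $0.9$ and $-0.9$, they find numerically that their model excludes a contemporaneous correlation above $0.15$. \citet{ZJN23} extend the construction to regime-switching models, again with Gaussian copulas within regimes.

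Three requirements are imposed together in these models: closure, the sufficient conditions, and joint normality. The question in this paper is how much dependence is excluded by closure alone. That is, if the laws of the marginal processes and the order $k$ are fixed, which stationary processes are near a margin-closed model?

The answer is that all of them are, provided that the marginal transition densities satisfy a regularity assumption which holds for Gaussian VAR models and for common copula Markov chains. The approximating models keep the marginal processes exactly, are closed for all subsets of components at once, and have positive continuous transition densities, which are infinitely differentiable for Gaussian margins. The process being approximated need not be Markov of any order. In the example above, the sharp bound for the correlation is $0.105$ for margin-closed Gaussian VAR(1) models and $0.244$ for general margin-closed models of order one.

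Non-Gaussian margin-closed models are known to exist. Linking the innovations of univariate copula models, as in \citet{ZSZ22}, gives models that satisfy Condition 1. For Markov chains, that condition defines the transition couplings of \citet{OMN22} and the strong Markov consistency of \citet{BJN13}. The latter authors also give criteria and examples for closure without Condition 1, for finite chains in continuous time, and \citet{CHR26} construct Markov couplings of chains that have a common image chain. The closest result on the size of the class that we know of is negative. \citet{Ellis76,Ellis78} showed that Markov couplings of two-state chains can stay a positive distance away from the optimal stationary coupling. We are not aware of an earlier density theorem for Markov couplings with prescribed marginal processes.

Several ideas in the proof come from elsewhere. Approximation by independent blocks is standard for stationary couplings \citep{GNS75}. Fine-scale modifications are used by \citet{SP20}, who embed information in the digits of a conditioning variable, and by \citet{MFT21}, who show that simplified vine copulas are dense. \citet{Sok22} use couplings to place a message in a Markov trajectory. Here no component can carry extra memory by itself, because its law is prescribed. The memory is therefore divided among the components by a threshold scheme in the manner of \citet{Shamir79}, and the Markov property is checked by the filtering argument of \citet{RP81}. The main new ingredients are a threshold scheme with full support that leaves every filter free of the past (Lemma \ref{lem:share}), and a way of steering each component that leaves its law unchanged.

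Section \ref{sec:setup} gives the notation and the assumption on the margins. Section \ref{sec:closure} has the main theorems and the construction. Section \ref{sec:inference} draws consequences for model fitting and testing, Section \ref{sec:numerical} works out the case of two AR(1) margins, and Section \ref{sec:discussion} has final remarks. The approximation arguments are in the Appendix.

\section{Stationary time series with Markov margins}
\label{sec:setup}

Fix $n\ge2$ and $k\ge1$. Let $X_t=(X_{1,t},\dots,X_{n,t})$, $t\in\Z$, where the component $X_{i,t}$ takes values in $\R^{d_i}$. The components correspond to the blocks of a partition of the variables, and $d_1=\dots=d_n=1$ is the case of univariate margins. For $I\subseteq\{1,\dots,n\}$, write
\[
X_{I,t}=(X_{i,t})_{i\in I},\qquad \bar X_{I,t}=(X_{I,t},\dots,X_{I,t-k+1}),\qquad X_{1:T}=(X_1,\dots,X_T),
\]
and omit $I$ when it is the full set. The maximum norm is denoted by $|\cdot|$ and the $L^1$ norm by $\|\cdot\|_1$.

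\begin{assumption}
For each $i$, $\mu_i$ is the law of a stationary Markov process of order $k$ on $\R^{d_i}$ with a transition density $p_i(y\mid x)$, $x\in\R^{kd_i}$, that is strictly positive, is jointly continuous, and satisfies
\begin{equation}\label{eq:equi}
\lim_{z\to0}\ \sup_x\int|p_i(y+z\mid x)-p_i(y\mid x)|\,dy=0 .
\end{equation}
\end{assumption}

The assumption holds for every stationary autoregression $X_{i,t}=g(\bar X_{i,t-1})+\epsilon_t$ with continuous $g$ and i.i.d.\ innovations that have a positive continuous density. In particular, it holds for Gaussian VAR($k$) margins, which are always taken to have mean zero and a nonsingular innovation covariance matrix. It also holds for a first-order copula Markov chain with $N(0,1)$ margins if the copula density is positive and continuous on $[0,1]^2$, because the transition densities then lie in a compact subset of $L^1$. The Clayton chain with parameter $\vartheta>0$ is covered after the transformation $u\mapsto-\log(u^{-\vartheta}-1)$, which gives it additive innovations.

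Let $\pi_i$ be the law of $\bar X_{i,t}$ under $\mu_i$. Since $p_i>0$, it is the only invariant law for $p_i$. By Scheff\'e's lemma, $x\mapsto p_i(\cdot\mid x)$ is continuous in $L^1$.

Let $\cJ$ be the set of laws of strictly stationary processes $\{X_t\}$ for which $\{X_{i,t}\}$ has law $\mu_i$ for every $i$. These laws are called joinings. The set $\cJ$ is convex, and it is compact and metrizable under weak convergence of finite-dimensional distributions.

\begin{definition}\label{def:M}
The class $\cM$ of \emph{regular margin-closed models} consists of the laws in $\cJ$ under which, for every nonempty $I\subseteq\{1,\dots,n\}$, the sub-process $\{X_{I,t}\}$ is Markov of order $k$ with a transition density
\[
G_I(x_I,y_I)\prod_{i\in I}p_i(y_i\mid x_i),
\]
where $G_I$ is continuous, bounded, and bounded away from zero.
\end{definition}

Thus the transition density of a model in $\cM$ is within constant factors of that for independent components. The constants may depend on the model.

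\section{Closure under margins for non-Gaussian models}
\label{sec:closure}

Section \ref{sec:example} has an example of the mechanism, and Section \ref{sec:main} states the theorems. Section \ref{sec:lemmas} gives two lemmas that are used in the construction of Section \ref{sec:construction}.

\subsection{Memory that is not visible in any margin}
\label{sec:example}

\begin{example}\label{ex:bits}
Let $\xi_t,\zeta_t$ be fair bits and let $\epsilon_{1,t},\epsilon_{2,t}$ be uniform on $(0,1)$, all independent. With $\oplus$ for addition modulo 2 and $\Phi$ for the standard normal distribution function, put
\[
X_{1,t}=\Phi^{-1}\Big(\frac{2\xi_t+\zeta_t+\epsilon_{1,t}}4\Big),\qquad
X_{2,t}=\Phi^{-1}\Big(\frac{2\xi_{t-2}+(\zeta_t\oplus\xi_{t-1})+\epsilon_{2,t}}4\Big).
\]
Each component is an i.i.d.\ $N(0,1)$ sequence. The pair $X_t$ determines $\xi_t$ and $\xi_{t-1}$, and $X_{t+1}$ is a function of these two bits and of new random variables. Hence $\{X_t\}$ is a margin-closed Markov process of order one. All its correlations at lag 1 vanish, but $X_{2,t}$ and $X_{1,t-2}$ have correlation $2/\pi$. This cannot happen in a Gaussian VAR(1) model.
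\end{example}

The bit $\xi_{t-1}$ is stored in the relation between the two components. Three things are needed to make this into a general construction. Serially dependent margins must be kept exactly. Every subset of components must be Markov. The density must be positive, so that the stored information is corrupted from time to time, and this must not make older observations informative.

\subsection{Dependence that is attainable under closure}
\label{sec:main}

\begin{theorem}\label{thm:dense}
Suppose that Assumption A holds.
\begin{enumerate}
\item[(a)] $\cM$ is dense in $\cJ$.
\item[(b)] Let $\mu\in\cJ$ be such that $X_{1:T}$ has a Lebesgue density. For every bounded Borel function $h$ with values in $\R^L$ and every $\varepsilon>0$, there is $\mu'\in\cM$ with $|\E_{\mu'}h(X_{1:T})-\E_\mu h(X_{1:T})|<\varepsilon$.
\end{enumerate}
\end{theorem}

Part (b) cannot be strengthened to approximation in total variation, because conditional independence is preserved by limits in total variation \citep{Lau24}.

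Finitely many features can be matched without error. Call an $\R^L$-valued Borel function $h$ of $X_{1:T}$ a \emph{moment function} if it is almost surely continuous under each $\mu\in\cJ$, and $|h(X_{1:T})|\le\sum_{i,t}g_i(X_{i,t})$ for some $g_i\ge0$ with $\E g_i(X_{i,0})<\infty$. Indicators of rectangles are moment functions, and so are the products that define Spearman correlations and, if variances are finite, cross-covariances. By uniform integrability, $\bar h(\mu)=\E_\mu h(X_{1:T})$ is continuous on $\cJ$. Its range $\bar h(\cJ)$ is compact and convex.

\begin{theorem}\label{thm:exact}
Suppose that Assumption A holds, and let $h$ be a moment function. Then $\bar h(\cM)$ contains the relative interior of $\bar h(\cJ)$.
\end{theorem}

If all margins are Gaussian VAR($k$), both theorems remain true when the functions $G_I$ in Definition \ref{def:M} are required to be infinitely differentiable. The models are constructed in the rest of this section, and the proofs are completed in the Appendix.

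\subsection{Sharing a hidden state among the components}
\label{sec:lemmas}

A message $v\in\{1,\dots,N\}$ will be divided into shares $R+5iv$, $i=1,\dots,n$, where $R$ is uniform on the cyclic group $\Z_Q$ and $Q=5nN+1$. One share is uniform whatever the message. Shares will be observed with an error of at most one, so for $|I|\ge2$ let
\[
C_I(v)=\big\{s\in\Z_Q^I:\ \text{for some }R\in\Z_Q,\ s_i-R-5iv\in\{-1,0,1\}\text{ for all }i\in I\big\}.
\]
The first lemma gives a distribution of false shares that has full support. Whenever a group of false shares looks like the message $v$, it carries the information prescribed for $v$.

\begin{lemma}\label{lem:share}
Let $\nu,\Lambda_1,\dots,\Lambda_N$ be strictly positive probability distributions on a finite set $\cW$. There is a strictly positive probability distribution $\Xi$ for a pair $(W,S)\in\cW\times\Z_Q^n$ such that
\begin{enumerate}
\item[(a)] $W\sim\nu$, and for each $i$ the coordinate $S_i$ is uniform and independent of $W$;
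\item[(b)] if $|I|\ge2$ and $s\in C_I(v)$, the conditional law of $W$ given $S_I=s$ is $\Lambda_v$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $|I|\ge2$, call $s\in\Z_Q^I$ valid if it lies in some $C_I(v)$. Then $s_j-s_i\in5(j-i)v+\{-2,\dots,2\}$ for $i<j$ in $I$. These sets are disjoint for different $v$, so $v$ is unique. Also, a given coordinate forms a valid pair with at most $5N$ values of another coordinate. Since $5N(n-1)<Q$, any $s\in\Z_Q^I$ can be extended, one coordinate at a time, to a vector $\hat s\in\Z_Q^n$ in which no pair with an index outside $I$ is valid. For this extension, $\hat s_{I'}$ can be valid only if $I'\subseteq I$.

Start with the counting measure $\Xi$ on $\cW\times\Z_Q^n$, and write $\Xi_I$ for its margin on $\cW\times\Z_Q^I$. Go through the sets $I$ with $|I|\ge2$ in order of decreasing size. For each $v$ and each $s\in C_I(v)$, add to $\Xi(\cdot,\hat s)$ the vector $M\Lambda_v-\Xi_I(\cdot,s)$, with $M$ so large that this vector is nonnegative. Afterwards $\Xi_I(\cdot,s)$ is proportional to $\Lambda_v$. No proportionality obtained earlier is disturbed, because the only valid restriction of $\hat s$ to a set of size at least $|I|$ is $s$.

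Next, add mass in the same way at a vector with no valid pair, to make the $\cW$-margin proportional to $\nu$. Finally, average over the translations $s\mapsto s+(R,\dots,R)$ and normalize. Each $C_I(v)$ is invariant under these translations, so (b) holds, and translation invariance gives (a).
\end{proof}

The second lemma writes a share into the fine structure of a continuous variable. Fix an infinitely differentiable $\chi:\R\to[0,1]$ that is positive exactly on $(-1,1)$ and has $\sum_{j\in\Z}\chi(\cdot-j)=1$. For $\delta>0$, $s\in\Z_Q$ and a vector $y$ with first coordinate $y^{(1)}$, let
\[
\psi_s(y)=\sum_{j\equiv s\ (\mathrm{mod}\ Q)}\chi(y^{(1)}/\delta-j).
\]
These functions sum to one, and each has period $Q\delta$ and mean $1/Q$. Moreover,
\begin{equation}\label{eq:adjacent}
\psi_s(y)\psi_{s'}(y)>0\quad\text{implies}\quad s-s'\in\{-1,0,1\}.
\end{equation}

\begin{lemma}\label{lem:phase}
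There are constants $C,\tau_0>0$, depending only on $Q$ and $\chi$ and with $C\tau_0\le1/2$, for which the following holds. If $f$ is a probability density with $\tau:=\sup_{|z|\le Q\delta}\|f(\cdot+z)-f\|_1\le\tau_0$, then there are functions $\psi_s^f$ and $\theta^f$ such that, for all $s$,
\begin{enumerate}
\item[(a)] $\sum_{s'}\psi^f_{s'}=1$, $\ \int f\psi_s^f=1/Q$, and $|\psi_s^f-\psi_s|\le C\tau\psi_s$;
\item[(b)] $\int f\theta^f\psi_s=1/Q$ and $|\theta^f-1|\le C\tau$.
\end{enumerate}
They are polynomials in the functions $\psi_s$, with coefficients that are smooth functions of the numbers $H_{s,s'}=\int f\psi_s\psi_{s'}$.
\end{lemma}

\begin{proof}
Let $H^0_{s,s'}$ be the mean of $\psi_s\psi_{s'}$ over a period; it does not depend on $\delta$. Averaging $f$ over translations of its first coordinate through one period shows that $|H_{s,s'}-H^0_{s,s'}|\le\tau$. In the same way, $\lambda_s=\int f\psi_s-1/Q$ has $|\lambda_s|\le\tau$. The matrix $H^0$ is nonsingular because the $\psi_s$ are linearly independent, and $H^0_{s,s+1}>0$. For small $\tau$ we can therefore put
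\[
b_s=\frac{\lambda_0+\dots+\lambda_s}{H_{s,s+1}},\qquad
\psi^f_s=\psi_s\,(1-b_s\psi_{s+1}+b_{s-1}\psi_{s-1}),\qquad
\theta^f=1-\sum_s(H^{-1}\lambda)_s\,\psi_s .
\]
Here $b_s$ is well defined on $\Z_Q$ because $\sum_s\lambda_s=0$. The correction terms in $\sum_s\psi_s^f$ cancel, and $\int f\psi_s^f=1/Q+\lambda_s-b_sH_{s,s+1}+b_{s-1}H_{s-1,s}=1/Q$. Similarly, $\int f\theta^f\psi_s=1/Q+\lambda_s-\lambda_s$. The bounds hold because $b_s$ and $H^{-1}\lambda$ are $O(\tau)$.
\end{proof}

\subsection{Construction of the margin-closed model}
\label{sec:construction}

Fix a target $\mu\in\cJ$ and an integer $r\ge3$, and put $\eta=r^{-2}$. The model draws a rounded path of length $r$ from the target and steers each component along it.

\medskip\noindent\textbf{Letters and scripts.}
The letters for component $i$ are the vectors $c\in\Z^{d_i}$ with $|c|\le r^2$, together with a symbol $\infty$. Put
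\[
\varphi_c(y)=\prod_{j=1}^{d_i}\chi(ry^{(j)}-c^{(j)}),\qquad \varphi_\infty=1-\sum_{c\ne\infty}\varphi_c .
\]
Since $\varphi_\infty(y)=0$ for $|y|\le r$,
\begin{equation}\label{eq:close}
\varphi_c(y)\varphi_c(y')>0\ \text{ and }\ |y|\le r\quad\text{imply}\quad|y-y'|\le2/r .
\end{equation}
A \emph{script} is an $n\times r$ array $\sigma$ of letters. To draw a script from $\mu$, take $X^*\sim\mu$ and, independently for all $i$ and $1\le\ell\le r$, let $\sigma_{i,\ell}=c$ with probability $\varphi_c(X^*_{i,\ell})$. The law of row $i$, called the \emph{row law}, is strictly positive and depends only on $\mu_i$.

For a word $u$ of length $\ell\le r$, let $\pi_{i,u}$ be the conditional law of $\bar X^*_{i,\ell}$ given that row $i$ begins with $u$. If $\ell<r$, let $q_i(\cdot\mid u)$ be the conditional law of the next letter. With $P_i(c\mid x)=\int p_i(y\mid x)\varphi_c(y)\,dy$, the Markov property of $\mu_i$ gives
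\begin{equation}\label{eq:q}
q_i(c\mid u)=\int P_i(c\mid x')\,\pi_{i,u}(dx').
\end{equation}

\noindent\textbf{Steering densities.}
Abbreviate $q=q_i(\cdot\mid u)$, $P=P_i(\cdot\mid x)$ and $p^c=p_i(\cdot\mid x)\varphi_c/P(c)$. Let
\[
m(c)=\{q(c)^{-r}+P(c)^{-r}\}^{-1/r},\qquad\Delta=1-\sum_cm(c),
\]
so that $2^{-1/r}\min(q,P)\le m<\min(q,P)$ and $\Delta>0$. A smoothed maximal coupling of $q$ and $P$ gives the probability densities
\begin{equation}\label{eq:kappa}
\kappa_i(\cdot\mid x,uc)=\frac{m(c)}{q(c)}\,p^c+\Big(1-\frac{m(c)}{q(c)}\Big)\sum_{c'}\frac{P(c')-m(c')}{\Delta}\,p^{c'},
\end{equation}
which satisfy
\begin{equation}\label{eq:average}
\sum_cq_i(c\mid u)\,\kappa_i(\cdot\mid x,uc)=p_i(\cdot\mid x).
\end{equation}
The ratio $\kappa_i/p_i$ is a combination of the $\varphi_{c'}$ with coefficients in $[0,1/q(c)]$. Hence it is bounded and Lipschitz in $y$, uniformly in $x$, and $\kappa_i$ also satisfies \eqref{eq:equi}.

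\medskip\noindent\textbf{Hidden states.}
Let $\cW$ be the finite set of pairs $(\sigma,\ell)$, where $\sigma$ is a script and $\ell\in\{1,\dots,r\}$ is a position. Under the law $\nu$, the script is drawn from $\mu_1\otimes\dots\otimes\mu_n$ and the position is uniform and independent of it. The messages are the elements of $\cW$ and one further symbol $*$; identify them with $1,\dots,N$. Let $\Lambda_*=\nu$. For $v\in\cW$, let $\Lambda_v$ be the law obtained by tossing a coin, keeping $v$ with probability $1-\eta$, and otherwise drawing from $\nu$. Take $\Xi$ from Lemma \ref{lem:share}.

Let $\theta_i(\cdot\mid x)=\theta^f$ for $f=p_i(\cdot\mid x)$. Then $p_i\theta_i$ and $p_i(2-\theta_i)$ are probability densities. As $\delta\to0$, the number $\tau$ in Lemma \ref{lem:phase} tends to zero uniformly over all the densities $p_i$, $\kappa_i$ and $p_i(2-\theta_i)$; for the last of these, use $|\theta_i-1|\le C\tau$. Call $\delta$ \emph{admissible} if the lemma applies to all of them. This does not depend on $\mu$.

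\medskip\noindent\textbf{Transitions.}
Given the past, with $W_{t-1}=(\sigma,\ell)$ and $\bar X_{i,t-1}=x_i$, one of three kinds of step is taken.
\begin{enumerate}
\item \emph{Reading step}, with probability $1-2\eta$. If $\ell<r$, set $V_t=(\sigma,\ell+1)$. If $\ell=r$, draw a new script $\sigma'$ from $\mu$ and set $V_t=(\sigma',1)$. Let $uc$ be row $i$ of the script in $V_t$ up to its position, call $c$ the letter read, and put $f_i=\kappa_i(\cdot\mid x_i,uc)$.
\item \emph{Correction step}, with probability $\eta$. Set $V_t=*$ and $f_i=p_i(\cdot\mid x_i)\{2-\theta_i(\cdot\mid x_i)\}$.
\item \emph{Noise step}, with probability $\eta$. Draw $(W_t,S_t)\sim\Xi$. Then draw the $X_{i,t}$ independently, with densities $Q\,p_i(\cdot\mid x_i)\,\theta_i(\cdot\mid x_i)\,\psi_{S_{i,t}}$.
\end{enumerate}
A reading or correction step is completed as follows. Draw $R_t$ uniformly from $\Z_Q$ and set $S_{i,t}=R_t+5iV_t$. Then draw, independently, $W_t\sim\Lambda_{V_t}$ and each $X_{i,t}$ with density $Qf_i\psi^{f_i}_{S_{i,t}}$.

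A step is \emph{ordinary} if it is a reading step in which the coin keeps $V_t$. This has probability at least $1-3\eta$. In every other step, $W_t$ is drawn from $\nu$ independently of the past. The \emph{schedule} is the sequence of kinds of step, coins and positions.

\begin{proposition}\label{prop:model}
Suppose that Assumption A holds and $\delta$ is admissible. The Markov chain $(W_t,\bar X_t)$ has a unique stationary version. The law $\mu^{r,\delta}$ of $\{X_t\}$ in this version belongs to $\cM$ and depends continuously on $\mu\in\cJ$. For Gaussian VAR($k$) margins, its functions $G_I$ are infinitely differentiable.
\end{proposition}

\begin{proof}
\emph{One component.} Suppose that the chain is stationary, or that it starts at time 0 with $W_0\sim\nu$ independent of $\bar X_0\sim\pi_1\otimes\dots\otimes\pi_n$. Fix $i$. Let $U_t$ be row $i$ of the script in $W_t$ up to its position, and let $\cG_t$ be generated by $U_s$ and $X_{i,s}$ for $s\le t$.

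Condition on the schedule up to time $t$. It determines the time $t_0>t-r$ at which the script in $W_t$ was drawn. Row $i$ of this script has the row law, whether it came from $\mu$ or from $\nu$, and it is independent of everything drawn earlier. It is also independent of $S_{i,t_0},\dots,S_{i,t}$, by the uniformity of the $R_s$ and Lemma \ref{lem:share}(a). The variables $X_{i,t_0},\dots,X_{i,t}$ are generated from these shares, from earlier draws, and from initial segments of $U_t$. Consequently, given $\cG_t$, the row has the row law conditioned to begin with $U_t$.

Thus, in a reading step at time $t+1$, the letter read has conditional law $q_i(\cdot\mid u)$, where $u=U_t$, or $u$ is empty if the position is $r$. In every kind of step, $S_{i,t+1}$ is uniform and independent of $\cG_t$ and of the letter read, if any. By Lemma \ref{lem:phase} and \eqref{eq:average}, the density of $X_{i,t+1}$ given $\cG_t$ is
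\[
(1-2\eta)\,p_i+\eta\,p_i(2-\theta_i)+\eta\,p_i\theta_i=p_i(\cdot\mid\bar X_{i,t}).
\]
Hence $\{X_{i,t}\}$ has law $\mu_i$. In the stationary case this uses the uniqueness of $\pi_i$.

\emph{Stationarity.} The transition densities are continuous in $x$, so the chain is Feller by Scheff\'e's lemma. From the start described above, $\bar X_{i,t}\sim\pi_i$ for all $t$. The laws of the chain are therefore tight, and the Krylov--Bogoliubov theorem gives an invariant law. It is unique because $k$ consecutive noise steps lead from every state to an everywhere positive density.

\emph{Two or more components.} Let $|I|\ge2$. Let $\Pi(w',v)$ be the probability that a step from $W_{t-1}=w'$ is not a noise step and has $V_t=v$, and write $f_{i,v}$ for the corresponding density $f_i$. Given the whole past of the chain, $(W_t,X_{I,t})$ has density at $(w,y_I)$ equal to
\begin{equation}\label{eq:joint}
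\sum_v\Pi(W_{t-1},v)\,\Lambda_v(w)\,\frac1Q\sum_{R\in\Z_Q}\prod_{i\in I}Qf_{i,v}(y_i)\,\psi^{f_{i,v}}_{R+5iv}(y_i)
\ +\ \eta\,Y_I(w,y_I)\prod_{i\in I}Q\,(p_i\theta_i)(y_i\mid\bar X_{i,t-1}),
\end{equation}
where
\[
Y_I(w,y_I)=\sum_{s\in\Z_Q^I}\Xi_I(w,s)\prod_{i\in I}\psi_{s_i}(y_i)\ \ge\ \min\Xi_I>0 .
\]
Put $\Lambda^I(w\mid y_I)=Y_I(w,y_I)/\sum_{w'}Y_I(w',y_I)$. Suppose that the term with indices $(v,R)$ in \eqref{eq:joint} is nonzero. Then $\psi_{R+5iv}(y_i)>0$ for all $i\in I$, by Lemma \ref{lem:phase}(a). By \eqref{eq:adjacent}, every $s$ that contributes to $Y_I(\cdot,y_I)$ lies in $C_I(v)$. Lemma \ref{lem:share}(b) then gives $\Lambda^I(\cdot\mid y_I)=\Lambda_v$. It follows that \eqref{eq:joint} factorizes as
\[
\Lambda^I(w\mid y_I)\,K_I(y_I\mid W_{t-1},\bar X_{I,t-1}),
\]
where $K_I$ is the sum of \eqref{eq:joint} over $w$. The conditional law of $W_t$ given $X_{I,t}$ and the whole past is therefore $\Lambda^I(\cdot\mid X_{I,t})$, and so is its conditional law given $\{X_{I,s}:s\le t\}$. Hence the density of $X_{I,t+1}$ given $\{X_{I,s}:s\le t\}$ is
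\begin{equation}\label{eq:transition}
\sum_w\Lambda^I(w\mid X_{I,t})\,K_I(y_I\mid w,\bar X_{I,t}).
\end{equation}
This depends only on $\bar X_{I,t}$, which is the Markov property of order $k$.

\emph{Regularity.} Let $G_I$ be the ratio of \eqref{eq:transition} to $\prod_{i\in I}p_i$. It is bounded because $\kappa_i/p_i$, $\theta_i$ and $\psi_s^f$ are bounded. It is bounded away from zero by the last term of \eqref{eq:joint}. It is a smooth function of $y_I$, of $X_{I,t}$, and of finitely many integrals $\int p_i(y\mid x_i)b(y)\,dy$ with $b$ bounded. These integrals are continuous in $x_i$, and they are infinitely differentiable for Gaussian VAR($k$) margins.

\emph{Continuity.} If a sequence of targets converges to $\mu$, the laws of their scripts converge. The transition kernels then converge in total variation, uniformly in the state. The invariant laws are tight, and by the Feller property each of their limit points is invariant for the limiting kernel. By uniqueness the invariant laws converge, and so do all finite-dimensional distributions.
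\end{proof}

\section{Consequences for model fitting and testing}
\label{sec:inference}

In a Gaussian VAR($k$) model, the covariances beyond lag $k$ are determined by those up to lag $k$, and closure restricts the latter. The first corollary shows that closure itself imposes no equation on any finite set of cross-covariances.

\begin{corollary}\label{cor:cov}
Let the margins be Gaussian VAR($k$). Let $\mu\in\cJ$ have a spectral density matrix that is bounded below by a positive multiple of the identity. For every $T$, some model in $\cM$ has exactly the same autocovariance matrices as $\mu$ at lags $0,\dots,T$.
\end{corollary}

\begin{proof}
Let $\bar h$ list the covariances between components $i<j$ at lags $-T,\dots,T$. Any sufficiently small change of these numbers is obtained by adding small trigonometric polynomials to the off-diagonal blocks of the spectral density. The result is still positive definite, so it defines a Gaussian member of $\cJ$. Thus $\bar h(\mu)$ is an interior point of $\bar h(\cJ)$, and Theorem \ref{thm:exact} applies.
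\end{proof}

The second corollary says that closure cannot be checked without further assumptions, even if the laws of the marginal processes are known. It is an analogue of the theorem of \citet{SP20} on tests of conditional independence.

\begin{corollary}\label{cor:test}
Suppose that Assumption A holds. If a test based on $X_{1:T}$ rejects with probability at most $\alpha$ under every model in $\cM$, then it rejects with probability at most $\alpha$ under every $\mu\in\cJ$ for which $X_{1:T}$ has a density.
\end{corollary}

\begin{proof}
Apply Theorem \ref{thm:dense}(b) to the critical function of the test.
\end{proof}

The third corollary concerns extremal dependence. It follows from Theorem \ref{thm:dense}(a) and the continuity of $\bar h$.

\begin{corollary}\label{cor:opt}
Under Assumption A, $\inf_{\cM}\bar h=\min_{\cJ}\bar h$ for every real-valued moment function $h$.
\end{corollary}

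For two margins of equal dimension with finite means, take $h=|X_{1,1}-X_{2,1}|$. The minimum is then the distance between stationary processes of \citet{GNS75}. So under Assumption A, the infimum over stationary Markov couplings equals that distance. For two-state chains, \citet{Ellis78} showed that the corresponding infimum does not even satisfy the triangle inequality.

\section{A numerical example: two AR(1) margins}
\label{sec:numerical}

Let $n=2$ and $k=1$, and let the margins be Gaussian AR(1) processes with unit variance and coefficients $a\ne b$ in $(-1,1)$. Write $\rho$ for the correlation of $X_{1,t}$ and $X_{2,t}$. For a component $i$, with $j$ the other component, the conditions of \citet{ZJN22} are
\[
\text{Condition 1: }\ [X_{i,t}\perp X_{j,t-1}]\mid X_{i,t-1};\qquad
\text{Condition 2: }\ [X_{i,t-1}\perp X_{j,t}]\mid X_{i,t}.
\]
They make sense without joint normality. Put
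\[
\rho_0=\frac{\sqrt{(1-a^2)(1-b^2)}}{1-ab},\qquad\rho^*=\frac{\rho_0}{\AGM(1,\rho_0)} .
\]

\begin{proposition}\label{prop:AR1}
\begin{enumerate}
\item[(a)] If each component of $\mu\in\cJ$ satisfies Condition 1 or Condition 2, then $|\rho|\le\rho_0$. This includes every Gaussian VAR(1) model in $\cJ$, and the bound is sharp for these models.
\item[(b)] The set of values of $\rho$ over all Markov processes of order one in $\cJ$ is the open interval $(-\rho^*,\rho^*)$. Every value in this interval is attained in $\cM$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Suppose that both components satisfy Condition 1. The innovations $X_{1,1}-aX_{1,0}$ and $X_{2,1}-bX_{2,0}$ are then uncorrelated with $X_0$, so their covariance is $(1-ab)\rho$. The Cauchy--Schwarz inequality gives $|\rho|\le\rho_0$. If both satisfy Condition 2, reverse time. In the mixed cases, one of $\E X_{1,1}X_{2,0}$ and $\E X_{1,0}X_{2,1}$ equals both $a\rho$ and $b\rho$, so $\rho=0$.

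For a Gaussian VAR(1) model in $\cJ$, we have $|\rho|<1$ because $a\ne b$. The partial covariance identity, used as in the first lemma of \citet{ZJN22}, gives
\[
0=\cov(X_{i,2},X_{i,0}\mid X_{i,1})=\frac{\cov(X_{i,2},X_{j,1}\mid X_{i,1})\,\cov(X_{j,1},X_{i,0}\mid X_{i,1})}{1-\rho^2}.
\]
One factor vanishes, so one of the conditions holds. Diagonal VAR(1) models approach the bound as the innovation correlation tends to one.

(b) The first step is the spectral bound of \citet{GNS75}. With respect to $d\omega/2\pi$, the margins have spectral densities $f_a$ and $f_b$, where $f_a(\omega)=(1-a^2)/|1-ae^{\mathrm i\omega}|^2$. The cross-spectral density of any member of $\cJ$ has modulus at most $\sqrt{f_af_b}$, and Gaussian members with cross-spectral density $\pm\sqrt{f_af_b}$ exist. So $\rho$ ranges over the closed interval with endpoints $\pm\int\sqrt{f_af_b}\,d\omega/2\pi$.

This integral is the Hellinger affinity of the harmonic measures of the unit disc at $a$ and $b$. The map $z\mapsto(z-a)/(1-az)$ preserves the affinity, and it moves these points to $0$ and $g=(b-a)/(1-ab)$, where $1-g^2=\rho_0^2$. By Gauss's integral for the arithmetic-geometric mean, the affinity is
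\[
\rho_0\int_0^{2\pi}\frac{d\omega/2\pi}{\sqrt{(1-g)^2\cos^2(\omega/2)+(1+g)^2\sin^2(\omega/2)}}=\frac{\rho_0}{\AGM(1-g,1+g)}=\rho^* .
\]
By Theorem \ref{thm:exact}, every value in $(-\rho^*,\rho^*)$ is attained in $\cM$.

If $\rho=\pm\rho^*$, the cross-spectral density is $\pm\sqrt{f_af_b}$. The second component is then almost surely the linear filter of the first with transfer function $\pm\sqrt{f_b/f_a}$, so the pair is Gaussian. If it were Markov, it would be a VAR(1) process, and $\sqrt{f_af_b}$ would be a rational function of $z=e^{\mathrm i\omega}$. This is impossible, because at least one of $a$ and $b$ is nonzero and $f_af_b$ has a simple pole there.
\end{proof}

\begin{table}[ht]
\centering\small
\begin{tabular}{cccc}
\toprule
$a$ & $b$ & Bound $\rho_0$ under Conditions 1 and 2 & Bound $\rho^*$ under closure alone\\
\midrule
$0.9$ & $0.5$ & $0.686$ & $0.821$\\
$0.9$ & $0$ & $0.436$ & $0.633$\\
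$0.99$ & $0$ & $0.141$ & $0.301$\\
$0.9$ & $-0.9$ & $0.105$ & $0.244$\\
\bottomrule
\end{tabular}
\caption{Sharp bounds for the contemporaneous correlation in Markov models of order one with two Gaussian AR(1) margins.}
\label{tb:bounds}
\end{table}

Table \ref{tb:bounds} gives some values. The ratio $\rho^*/\rho_0$ always exceeds one, and it tends to infinity as $\rho_0\to0$. By part (a), none of this gap can be recovered with a non-Gaussian copula that still satisfies the two conditions.

\section{Discussion}
\label{sec:discussion}

Under Assumption A, closure under margins at a fixed order is compatible with any stationary dependence between the components, up to an arbitrarily small error in distribution. The parsimony of margin-closed VAR models therefore comes from combining closure with further requirements, such as joint normality or Conditions 1 and 2.

The models constructed here are not proposed for data analysis. Their densities oscillate on the scale $\delta$, the bounds on $G_I$ deteriorate as the approximation improves, and no rate of approximation is obtained. It remains open how much of the gap in Table \ref{tb:bounds} can be recovered under a given bound on the derivatives of $\log G_I$, and whether condition \eqref{eq:equi} can be dropped.

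\appendix
\section{Proofs}

Throughout, the chain of Section \ref{sec:construction} is stationary. Its position advances cyclically in an ordinary step and is redrawn uniformly otherwise, so it is uniform on $\{1,\dots,r\}$. Fix $i$, and recall $U_t$ and $\cG_t$ from the proof of Proposition \ref{prop:model}. Write $\ell_t$ for the position, which is the length of $U_t$. Given $\ell_t$, the word $U_t$ is an initial segment of a row with the row law. Therefore
\begin{equation}\label{eq:mean}
\E\,\pi_{i,U_t}=\pi_i .
\end{equation}
Let $D(x,x')=\frac12\|p_i(\cdot\mid x)-p_i(\cdot\mid x')\|_1$. This function is continuous, vanishes on the diagonal, and is strictly less than one. Put
\[
D_t=\int D(\bar X_{i,t},x')\,\pi_{i,U_t}(dx'),\qquad
A_t=\{U_t=U_{t-1}c\text{ for a letter }c\text{ with }\varphi_c(X_{i,t})>0\}\in\cG_t .
\]
The following lemma shows that each component follows its script most of the time.

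\begin{lemma}\label{lem:follow}
As $r\to\infty$, $\Pr(A_t)\to1$ and $\E D_t\to0$, uniformly in $\mu\in\cJ$ and in admissible $\delta$.
\end{lemma}

\begin{proof}
Let $\mu$ and $\delta$ vary arbitrarily with $r$. Suppose that $\ell_t<r$, and take $x=\bar X_{i,t}$ and $u=U_t$ in \eqref{eq:kappa}. By \eqref{eq:q}, the total variation distance between $q$ and $P$ is at most $D_t$, so
\begin{equation}\label{eq:mass}
1-\Delta=\sum_cm(c)\ge2^{-1/r}(1-D_t).
\end{equation}
Given $\cG_t$ and that step $t+1$ is ordinary, the letter read and $X_{i,t+1}$ have joint density $q(c)\kappa_i(y\mid x,uc)\ge m(c)p^c(y)$. Hence
\begin{equation}\label{eq:step}
\Pr(A_{t+1}\mid\cG_t)\ge(1-3\eta)\,2^{-1/r}\,(1-D_t)\,1\{\ell_t<r\}.
\end{equation}
The factor $(1-3\eta)2^{-1/r}$ is at least $1/2$ and tends to one. Let $B_t=A_t\cap\dots\cap A_{t-k+1}$. We compare the probabilities of leaving and of entering this event.

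\emph{Leaving.} Define $\beta_r(x)=\sup\{D(x,x'):|x-x'|\le2/r\}$ for $|x|\le r$, and $\beta_r(x)=1$ otherwise. By dominated convergence, $\int\beta_r\,d\pi_i\to0$. On $B_t$, the functions $\varphi_c$ for the last $k$ letters of $U_t$ are positive at the corresponding entries of $\bar X_{i,t}$. The same is true for $\pi_{i,U_t}$-almost every $x'$. By \eqref{eq:close},
\begin{equation}\label{eq:beta}
D_t\le\beta_r(\bar X_{i,t})\quad\text{on }B_t .
\end{equation}
With \eqref{eq:step}, this gives $\Pr(B_t\setminus A_{t+1})\to0$. Since $B_t\cap A_{t+1}\subseteq B_{t+1}$, stationarity gives
\begin{equation}\label{eq:balance}
\Pr(B_{t+k}\setminus B_t)=\Pr(B_t\setminus B_{t+k})\le k\Pr(B_t\setminus A_{t+1})\to0 .
\end{equation}

\emph{Entering.} Let $F\in\cG_t$ have probability at least $\alpha>0$. Choose a compact set $K$ with $\pi_i(K^c)\le\alpha/4$, and let $\gamma=\min_{K\times K}(1-D)>0$. This number depends on $\alpha$ but not on $r$. We have
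\[
1-D_t\ge\gamma\,\big\{1-1_{K^c}(\bar X_{i,t})-\pi_{i,U_t}(K^c)\big\}.
\]
By \eqref{eq:mean} and \eqref{eq:step}, for $r\ge4/\alpha$,
\[
\Pr(F\cap A_{t+1})\ge\frac\gamma2\Big(\alpha-\frac1r-\frac\alpha2\Big)\ge\frac{\gamma\alpha}8 .
\]
Suppose that $\Pr(B_t^c)$ stays bounded away from zero along a subsequence. Apply the last inequality $k$ times, starting from $F=B_t^c$ and using a new $\alpha$ each time. It shows that $\Pr(B_t^c\cap A_{t+1}\cap\dots\cap A_{t+k})$ also stays bounded away from zero, contrary to \eqref{eq:balance}. Hence $\Pr(B_t)\to1$, and \eqref{eq:beta} gives $\E D_t\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:dense}]
Fix $T$, and let $r>T$. Let $O$ be the event that the steps at times $1-r,\dots,T$ are ordinary and $\ell_0\le r-T$. It depends only on the schedule, and
\[
\Pr(O^c)\le3\eta(r+T)+T/r\to0 .
\]
On $O$, the letters $c_{i,t}$ read at times $1,\dots,T$ are consecutive columns of one script drawn from $\mu$. Since $\mu$ is stationary, given $O$ they can be realized as the letters of a vector $X^*_{1:T}$ that is distributed as $X_{1:T}$ under $\mu$.

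\medskip
(a) By Lemma \ref{lem:follow}, with probability tending to one, $O$ occurs and $\varphi_{c_{i,t}}(X_{i,t})>0$ and $|X_{i,t}|\le r$ for all $i$ and $1\le t\le T$. Then $|X_{1:T}-X^*_{1:T}|\le2/r$ by \eqref{eq:close}. Thus the Prokhorov distance between the laws of $X_{1:T}$ under $\mu^{r,\delta}$ and under $\mu$ tends to zero, uniformly in $\mu$ and $\delta$. As $T$ is arbitrary, for a metric on the compact space $\cJ$ we obtain
\begin{equation}\label{eq:uniform}
\mu^{r,\delta}\to\mu\quad\text{as }r\to\infty,\ \text{uniformly in }\mu\in\cJ\text{ and in admissible }\delta .
\end{equation}
Together with Proposition \ref{prop:model}, this proves (a).

\medskip
(b) It is enough to show that, for real-valued $h$ with $|h|\le1$,
\begin{equation}\label{eq:goal}
\lim_{r\to\infty}\ \limsup_{\delta\to0}\ \big|\E_{\mu^{r,\delta}}h(X_{1:T})-\E_\mu h(X_{1:T})\big|=0 .
\end{equation}
Let $e_c=\varphi_c/\int\varphi_c$ for $c\ne\infty$, and let $e_\infty$ be the standard normal density. Write $\kappa_{i,t}$ for the steering density that is used at time $t$ on $O$. By \eqref{eq:kappa},
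\[
\sum_cq(c)\,\|\kappa_i(\cdot\mid x,uc)-e_c\|_1\le2\Delta+\int p_i(y\mid x)\sum_c\varphi_c(y)\,\|p^c-e_c\|_1\,dy .
\]
The inner sum on the right is at most 2. It tends to zero for every $(x,y)$ as $r\to\infty$, because $p_i(\cdot\mid x)$ is positive and continuous at $y$. Take $x=\bar X_{i,t-1}\sim\pi_i$ and $u=U_{t-1}$. The event $O$ implies that step $t$ is a reading step with $\ell_{t-1}<r$. So dominated convergence, \eqref{eq:mass} and Lemma \ref{lem:follow} give
\begin{equation}\label{eq:L1}
\E\big[1_O\,\|\kappa_{i,t}-e_{c_{i,t}}\|_1\big]\le\varepsilon_r,\qquad1\le t\le T,
\end{equation}
where $\varepsilon_r\to0$ does not depend on $\delta$.

Now fix $r$ and let $\delta\to0$. We use Fej\'er's lemma: if $g$ is integrable and $b$ is bounded and periodic in each coordinate, then $\int g(y)b(y/\delta)\,dy$ tends to $\int g$ times the mean of $b$. In particular, $\int e_c\psi_s\to1/Q$. Put $e_{c,s}=e_c\psi_s/\int e_c\psi_s$. By Lemma \ref{lem:phase}(a), uniformly over the steering densities $\kappa$,
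\begin{equation}\label{eq:shares}
\frac1Q\sum_s\|Q\kappa\psi_s^\kappa-e_{c,s}\|_1\le\sum_s\int|\kappa-e_c|\,\psi_s+o(1)=\|\kappa-e_c\|_1+o(1).
\end{equation}

The schedule and the variables $V_t,W_t,S_t$ evolve without reference to $\{X_t\}$. Conditionally on all of them, the $X_{i,t}$ are therefore still drawn successively with the densities given in Section \ref{sec:construction}. On $O$, replace these densities by $e_{c_{i,t},S_{i,t}}$ one at a time, starting from time $T$. Each replacement changes the conditional law of $X_{1:T}$, in $L^1$, by at most the conditional mean of the $L^1$ distance between the two densities. Given $O$, the share $S_{i,t}$ is uniform and independent of $(\kappa_{i,t},c_{i,t})$. So \eqref{eq:L1} and \eqref{eq:shares} give
\[
\Big|\E\big[1_O\,h(X_{1:T})\big]-\E\Big[1_O\int h\prod_{i,t}e_{c_{i,t},S_{i,t}}\Big]\Big|\le nT\varepsilon_r+o(1).
\]
By Fej\'er's lemma, the integral tends to $\int h\prod_{i,t}e_{c_{i,t}}$ for each of the finitely many values of the letters and shares. Let $f$ be the density of $X_{1:T}$ under $\mu$. The conditional mean of $\prod_{i,t}e_{c_{i,t}}$ given $O$ is
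\[
\mathcal S_rf=\sum_{(c_{i,t})}\Big(\int f\prod_{i,t}\varphi_{c_{i,t}}\Big)\prod_{i,t}e_{c_{i,t}} .
\]
The upper limit in \eqref{eq:goal} is therefore at most $2\Pr(O^c)+nT\varepsilon_r+\|\mathcal S_rf-f\|_1$.

The operators $\mathcal S_r$ are contractions of $L^1$. If $f$ is continuous with compact support, then $\mathcal S_rf\to f$ uniformly, with supports in a fixed compact set for large $r$. Hence $\|\mathcal S_rf-f\|_1\to0$ for every $f\in L^1$, and \eqref{eq:goal} follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exact}]
Let $z_0$ be in the relative interior of $\bar h(\cJ)$. If $\bar h(\cJ)$ is a single point, the model with independent components attains it. Otherwise, work in the affine hull of $\bar h(\cJ)$. Choose a simplex in $\bar h(\cJ)$ that contains a closed ball $B$ with centre $z_0$ and radius $\varepsilon>0$. Choose a joining for each vertex. Their mixtures give a continuous map $z\mapsto\mu_z$ from $B$ to $\cJ$ with $\bar h(\mu_z)=z$.

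The function $\bar h$ is uniformly continuous on $\cJ$. By \eqref{eq:uniform}, there are $r$ and an admissible $\delta$ such that $F(z)=\bar h(\mu_z^{r,\delta})$ satisfies $|F(z)-z|\le\varepsilon$ on $B$. By Proposition \ref{prop:model}, $F$ is continuous and takes its values in $\bar h(\cM)$. Thus $z\mapsto z_0+z-F(z)$ is a continuous map of $B$ into itself. By Brouwer's theorem it has a fixed point $z$, and then $F(z)=z_0$.
\end{proof}

\end{document}
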